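# Gradient Perturbation is Exactly Optimal for Almost Every Differentially Private Convex Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case rates do not tell the main private optimization methods apart. Yu et al. proposed that the accuracy of gradient perturbation is governed by an average curvature. We identify this average and show that it gives the exact price of privacy. For $n$ convex $L$-Lipschitz losses in dimension $p$, under $\rho$-concentrated differential privacy with $\rho\ll p$, the optimal excess empirical risk is $(1+o(1))\,pL^2/(4\rho\nu n^2)$, where $\nu$ is the *harmonic* mean of the curvatures at the minimizer. We define $\nu$ through the convex conjugate. It then exists for every convex objective after almost every linear perturbation, without smoothness or strong convexity. A sequence of runs of noisy gradient descent attains this risk, and no private algorithm beats it in the local minimax sense. Both bounds have non-asymptotic, dimension-free forms, and the result extends to losses that are Lipschitz in any norm. We also determine the exact minimax constant for smooth, strongly convex problems.

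## 1 Introduction

Differentially private empirical risk minimization (DP-ERM) is usually solved by adding noise to the output, to the objective [Chaudhuri et al., 2011], or to the gradients [Bassily et al., 2014]. Its worst-case rates are known. They cannot say which method is best, because several methods attain them.

Yu et al. [2020] observed that gradient perturbation wins in experiments and asked for a theory that explains this. They bounded its risk by an *expected curvature*, which they estimated by the mean eigenvalue of the Hessian. They also remarked that the linear objectives behind the worst-case lower bound are atypical. Their work leads to the following question.

*What is the exact cost of privacy on a typical convex problem, and does gradient perturbation pay any more than that?*

We answer both parts. Let $\sigma=L/(n\sqrt{2\rho})$ be the noise level needed to release one gradient. Our contributions are as follows.

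- We introduce the *harmonic curvature* $\nu$. It equals $p/\operatorname{tr}(H^{-1})$ when the objective has an invertible Hessian $H$ at an interior minimizer, and it remains meaningful at kinks and on the boundary of the domain.
- We show that gradient perturbation has risk $p\sigma^2/(2\nu)$ up to a lower-order term (Theorem 1). We prove the same lower bound, with the same constant, for every private algorithm (Theorem 2).
- We deduce that gradient perturbation is asymptotically exactly optimal for every convex Lipschitz objective at almost every linear perturbation, in every norm (Theorem 3).
- We determine the worst-case risk for smooth, $\mu$-strongly convex problems: it is $(1+o(1))p\sigma^2/(2\mu)$ (Theorem 4). For the worst case over all convex problems we obtain the constant only within a factor $\sqrt e$ (Theorem 5).

| Method | Assumption | Excess risk |
|---|---|---|
| Output [Zhang et al., 2017] | $\beta$-smooth, $\mu$-S.C. | $O(\beta p\sigma^2/\mu^2)$ |
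| Objective [Kifer et al., 2012] | smooth, low rank, $\mu$-S.C. | $O(p\sigma^2/\mu)$ |
| Sampling [Gopi et al., 2022] | $\mu$-S.C. | $\le p\sigma^2/\mu$ |
| Localization [Asi et al., 2021] | quadratic growth $\mu$ | $\tilde O(p\sigma^2/\mu)$ |
| Gradient [Yu et al., 2020] | $\beta$-smooth, expected curvature $\nu_e$ | $O(\beta p\sigma^2\log n/\nu_e^2)$ |
| Gradient (Theorem 1) | harmonic curvature $\nu$ | $\le(1+o(1))\,p\sigma^2/(2\nu)$ |
| Any algorithm (Theorem 2) | harmonic curvature $\nu$ | $\ge(1-o(1))\,p\sigma^2/(2\nu)$ |

*Table 1: Cost of privacy in terms of the one-gradient noise level $\sigma$. S.C. stands for strongly convex. The last row is a local minimax bound.*

Local minimax risk under privacy was studied by Asi and Duchi [2020]. Asi et al. [2021] adapt to the growth of the objective up to logarithmic factors, but growth is determined by the flattest direction. Sharp constants are known for simpler tasks: unbiased mean estimation [Nikolov and Tang, 2024], additive noise in high dimension [Wei et al., 2026], and moment estimation [Takakura, 2026].

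Without privacy, stochastic gradient methods are asymptotically efficient for smooth problems [Polyak and Juditsky, 1992] and for nonsmooth problems with a smooth active manifold [Duchi and Ruan, 2021; Davis et al., 2024]. Our results need no such structure. To our knowledge, they are the first to determine the leading constant of convex DP-ERM among all private algorithms.

## 2 Preliminary

The domain $\mathcal C\subset\mathbb R^p$ is compact and convex, with diameter $R$ and Euclidean projection $\Pi$. We identify each record with its loss $f_i$. Each loss is convex and comes with a fixed choice of subgradients $\nabla f_i(x)$ of norm at most $L$ on $\mathcal C$. The zero function is the *empty* record. Given a public convex regularizer $h:\mathbb R^p\to\mathbb R$, possibly zero, the objective is
$$F(x)=h(x)+\frac1n\sum_{i=1}^n f_i(x).$$
The *risk* of an algorithm with output $x\in\mathcal C$ is $\mathbb E F(x)-\min_{\mathcal C}F$. We call $F_b=F-\langle b,\cdot\rangle$ a *tilt* of $F$.

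Two datasets are neighbors if one is obtained from the other by emptying one record. This is the add/remove convention commonly used in privacy accounting for gradient perturbation.

**Definition 1** ($\rho$-zCDP [Bun and Steinke, 2016]). An algorithm $\mathcal M$ is $\rho$-zCDP if, for all neighbors $D,D'$ and all $\alpha>1$, the Rényi divergence satisfies $\mathrm D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\alpha\rho$.

We use three facts from that paper.

- Adding $\mathcal N(0,v^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2v^2)$-zCDP.
- The parameters add under adaptive composition.
- For datasets $k$ neighboring steps apart, the KL divergence between the outputs is at most $k^2\rho$.

We also use the Donsker–Varadhan inequality $\mathbb E_PZ\le \mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z$. Throughout,
$$\sigma=\frac{L}{n\sqrt{2\rho}},\qquad s=\sigma\sqrt p .$$
For a random vector or scalar $X$ we write $[X]_r=(\mathbb E\|X\|^r)^{1/r}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. When a convex function has several minimizers, we take the one of least norm.

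## 3 Main Results

We first define the harmonic curvature. We then prove the upper and lower bounds, and apply them to typical and to worst-case problems.

### 3.1 Harmonic Curvature

A minimizer often sits at a kink or on the boundary, where the Hessian is undefined or misleading. We therefore measure how the optimal value responds to a tilt. For a minimizer $x_*$, let
$$\Psi(g)=\max_{x\in\mathcal C}\{\langle g,x-x_*\rangle-F(x)+F(x_*)\}\ \ge 0 .$$

**Definition 2** (Harmonic curvature). Let $0\preceq A\preceq\Lambda I$ and $q(g)=\frac12g^\top Ag$. The objective $F$ has *inverse curvature* $A$, with constants $(\Lambda,\omega)$ at scale $s$, if for all $g\in\mathbb R^p$,
$$\Psi(g)\le\frac\Lambda2\|g\|^2,\qquad |\Psi(g)-q(g)|\le\omega\Lambda\Big(s^2+\frac{\|g\|^3}{s}\Big).$$
Its *harmonic curvature* is $\nu=p/\operatorname{tr}A\in(0,\infty]$.

As $s\to0$, this condition holds for almost every problem.

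**Lemma 1.** *For every objective $F$ and Lebesgue-almost every $b$, there are $A$ and $\Lambda$ such that $F_b$ has inverse curvature $A$ with constants $(\Lambda,\omega(s))$, where $\omega(s)\to0$ as $s\to0$.*

*Proof.* The function $V(b)=-\min_{\mathcal C}F_b$ is finite and convex. Alexandrov's theorem states that such a function has a second-order Taylor expansion at almost every point. At such a point $b$, the unique minimizer of $F_b$ is $\nabla V(b)$. The function $\Psi$ of $F_b$ therefore satisfies
$$\Psi(g)=V(b+g)-V(b)-\langle\nabla V(b),g\rangle=q(g)+o(\|g\|^2),$$
with $A=\nabla^2V(b)\succeq 0$. Since also $\Psi(g)\le R\|g\|$, a finite $\Lambda$ exists.

Write $|\Psi(g)-q(g)|=\varepsilon(g)\Lambda\|g\|^2$, so that $\varepsilon\le1$ and $\varepsilon(g)\to0$ as $g\to0$. Considering $\|g\|\le\sqrt s$ and $\|g\|>\sqrt s$ separately shows that $\omega(s)=\sqrt s+\sup_{\|g\|\le\sqrt s}\varepsilon(g)$ works. ∎

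**Example 1.** Suppose $F$ is $\mu$-strongly convex with an $M$-Lipschitz Hessian, and $\mathcal C$ contains the ball of radius $r_0$ around $x_*$. Regularized logistic and softmax regression with bounded features are of this form. Take $A=\nabla^2F(x_*)^{-1}$ and $\Lambda=1/\mu$.

For $\|g\|\le\mu r_0$, the maximizers defining $\Psi(g)$ for $F$ and for its quadratic Taylor polynomial both lie within $\|g\|/\mu$ of $x_*$. Hence $|\Psi(g)-q(g)|\le M\|g\|^3/(6\mu^3)$. For larger $g$ we use $|\Psi(g)-q(g)|\le\|g\|^2/(2\mu)$. So Definition 2 holds, in any dimension, with
$$\omega=s\Big(\frac{M}{6\mu^2}+\frac1{2\mu r_0}\Big).$$

**Example 2.** Let $F(x)=\frac\lambda2\|x\|^2+\sum_{j\le k}|x_j|$, with $0$ in the interior of $\mathcal C$. For small $g$ we have $\Psi(g)=\sum_{j>k}g_j^2/(2\lambda)$, so $\operatorname{tr}A=(p-k)/\lambda$. Directions with a kink contribute nothing.

Most proofs below use *standard units*. We move $x_*$ to the origin, set $F(x_*)=0$, and measure points in units of $\Lambda s$, gradients in units of $s$, values in units of $\Lambda s^2$, and step sizes in units of $\Lambda$. Then $\Lambda=s=1$, and $\sigma^2\operatorname{tr}A\le1$. The excess value of $F_g$ at $x$ becomes
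$$e(x,g):=F_g(x)-\min_{\mathcal C}F_g=F(x)-\langle g,x\rangle+\Psi(g).$$

**Lemma 2.** *Under Definition 2, in standard units, the following hold for $x\in\mathcal C$.*

*(a) $\|x\|\le2\|g\|+\sqrt{2e(x,g)}$.*

*(b) $\|x-Ag\|^2\lesssim e(x,g)+\omega(1+\|g\|^3+\|x\|^3)$.*

*(c) Suppose $|\Psi-q|\le\omega'$ on a closed ball $\mathcal B$. Then there is a map $x\mapsto\hat b(x)\in\mathcal B$ such that $e(x,b)\ge q(\hat b(x)-b)-2\omega'$ for all $b\in\mathcal B$. This part holds in any units.*

*Proof.* (a) From $\|x\|^2-F(x)\le\Psi(x)\le\|x\|^2/2$ we get $\|x\|^2/2\le F(x)\le e(x,g)+\|g\|\|x\|$. Solving for $\|x\|$ gives the claim.

(b) Let $u=x-Ag$. Since $e(x,g+u)\ge0$,
$$\langle x,u\rangle\le e(x,g)+\Psi(g+u)-\Psi(g)\le e(x,g)+\langle Ag,u\rangle+\tfrac12\|u\|^2+\omega(2+\|g\|^3+\|g+u\|^3).$$
Rearrange and use $\|g+u\|\le\|g\|+\|x\|$.

(c) The function $\tilde e(g)=e(x,g)-\Psi(g)+q(g)$ is $q$ plus an affine function, and $\tilde e\ge-\omega'$ on $\mathcal B$. Let $\hat b$ minimize it over $\mathcal B$. First-order optimality gives $\tilde e(b)\ge\tilde e(\hat b)+q(b-\hat b)$. Finally, $e(x,b)\ge\tilde e(b)-\omega'$. ∎

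### 3.2 Exact Utility Guarantee for DP-GD

In this section the data are accessed only through Algorithm 1. For every value of its public inputs, it is $w\rho$-zCDP.

> **Algorithm 1: DP-GD$(\varphi,x_1,t,w)$**
>
> **Input:** public convex function $\varphi$; start $x_1\in\mathcal C$; total step length $t$; budget fraction $w\le1$.
>
> 1. Let $\Phi=F+\varphi$. Take an integer $T\ge G^2/s^2$, where $G$ is a public bound on $\|\nabla\Phi\|$ over $\mathcal C$.
> 2. For $k=1,\dots,T$, set $x_{k+1}=\Pi\big(x_k-\frac tT(\nabla\Phi(x_k)+z_k)\big)$, where $z_k\sim\mathcal N(0,\frac{T\sigma^2}{w}I)$.
> 3. Return the average $\bar x=\frac1T\sum_{k\le T}x_k$ and the last iterate $x_{T+1}$.

**Lemma 3.** *Fix $y\in\mathcal C$, and let $a=\|x_1-y\|$ and $v=ts/\sqrt w$.*

*(a) $\mathbb E\Phi(\bar x)-\Phi(y)\le a^2/(2t)+ts^2/w$.*

*(b) If $y$ minimizes $\Phi$ over $\mathcal C$, then $2t\,[\Phi(\bar x)-\Phi(y)]_2$ and every $[x_k-y]_4^2$ are at most $2a^2+9v^2$.*

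*Proof.* Let $B=(t/T)^2\sum_k\|\nabla\Phi(x_k)+z_k\|^2$. The choice of $T$ and the bound $\mathbb E\|z_k\|^4\le3(\mathbb E\|z_k\|^2)^2$ give $\mathbb EB\le2v^2$ and $[B]_2\le6v^2$. Since $\Pi$ is nonexpansive, every path satisfies, for all $y\in\mathcal C$ and $j\le T$,
$$\|x_{j+1}-y\|^2+\frac{2t}T\sum_{k\le j}\langle\nabla\Phi(x_k)+z_k,x_k-y\rangle\le\|x_1-y\|^2+B.\tag{1}$$
Taking expectations and using convexity proves (a).

In case (b), $\langle\nabla\Phi(x_k),x_k-y\rangle\ge\Phi(x_k)-\Phi(y)\ge0$, so $\mathbb E\|x_k-y\|^2\le a^2+2v^2$. The martingale $\frac{2t}T\sum_{k\le j}\langle z_k,x_k-y\rangle$ thus has $L^2$ norm at most $2v\sqrt{a^2+2v^2}\le a^2+3v^2$. Move it to the right of (1) and take $L^2$ norms. ∎

Algorithm 2 follows Le Cam's one-step principle: find a rough solution cheaply, measure the gradient accurately, and take a Newton step. Three things make this difficult here.

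1. Near a kink, the subgradient at one point need not locate the minimizer. We instead average along a short trajectory held near one point. This yields an approximate subgradient, in the manner of an accuracy certificate [Nemirovski et al., 2010].
2. The matrix $A$ is private and has $p^2$ entries. We never estimate it. We apply it to one vector by solving a strongly tilted problem and scaling the answer down, which also scales down the noise.
3. A small displacement off a kink can cost more than the whole target risk. A final run with small steps removes this cost.

> **Algorithm 2: One-step DP-GD**
>
> **Input:** $\Lambda>0$; accuracy $\eta\in(0,1/6]$; any $c_0\in\mathcal C$.
>
> 1. *Warm start.* Let $J\ge1$ be least with $2^J\ge R/(\Lambda s)$. For $j=1,\dots,J$, let $c_j$ be the average returned by DP-GD$(0,c_{j-1},16\Lambda,w_j)$, where $w_j=2^{j-J-1}\eta$. Set $c=c_J$.
> 2. *Measurement.* Let $t=\eta^3\Lambda$ and $\tau=\eta^8\Lambda$. Obtain $\bar x,x_{T+1}$ from DP-GD$(\|\cdot-c\|^2/(2\tau),c,t,1-3\eta)$. Set $\zeta=(c-\bar x)/\tau+(c-x_{T+1})/t$.
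> 3. *Newton step.* Let $K=\eta^{-13}$, and let $u$ be the average returned by DP-GD$(-K\langle\zeta,\cdot\rangle,c,K\Lambda,\eta)$. Set $\hat x=\Pi(\bar x-(u-c)/K)$.
> 4. *Cool-down.* Output the average returned by DP-GD$(0,\hat x,\eta^2\Lambda,\eta)$.

**Theorem 1.** *Algorithm 2 is $\rho$-zCDP. Suppose $F$ has inverse curvature $A$ with constants $(\Lambda,\omega)$ at scale $s$, and $\omega\le\eta^{31}$. On every dataset whose objective is $F_b$ with $\|b\|\le s/\eta$, the risk is at most*
$$\frac{\sigma^2}2\operatorname{tr}A+O(\eta\Lambda s^2)=\frac{p\sigma^2}{2\nu}+O(\eta\Lambda p\sigma^2).$$

*Proof.* The budget fractions sum to at most one, which gives privacy on all datasets. For utility we use standard units, and apply Lemma 3 to each run conditionally on the earlier runs.

*Warm start.* Let $y_b$ minimize $F_b$, and let $E_j=[e(c_j,b)]_2$. Lemma 2(a) gives $\|c_j-y_b\|^2\le32\|b\|^2+4e(c_j,b)$. By Lemma 3(b),
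$$E_1\le\frac{R^2}{16}+\frac{72}{w_1},\qquad E_j\le\frac{E_{j-1}}4+2\|b\|^2+\frac{72}{w_j}.$$
Summing the geometric series,
$$[e(c,b)]_2\lesssim\eta^{-1}+\|b\|^2.\tag{2}$$
Thus $[e(c,b)]_2\lesssim\eta^{-2}$, and $[c]_4\lesssim\eta^{-1}$ by Lemma 2(a).

*Measurement.* The minimizer $y_\tau$ of $F_b+\|\cdot-c\|^2/(2\tau)$ satisfies $\|y_\tau-c\|^2\le2\tau e(c,b)$, so $[y_\tau-c]_4\lesssim\eta^3$. Write $d_k=x_k-c$ and $\bar d=\bar x-c$. Lemma 3(b) gives
$$[d_k]_4\lesssim\eta^3,\qquad[\bar d]_4\lesssim\eta^3,\qquad[\zeta]_4\lesssim\eta^{-5}.$$
Let $\xi=\frac1T\sum_kz_k\sim\mathcal N(0,\frac{\sigma^2}{1-3\eta}I)$ be the average noise of this run, and put
$$\gamma=\zeta-\xi=-\bar d/\tau-d_{T+1}/t-\xi.$$
Divide (1), with $j=T$, by $2t$. Use the convexity of $F_b$ and $\frac1T\sum_k\|d_k\|^2\ge\|\bar d\|^2$. For all $y\in\mathcal C$ this gives
$$F_b(\bar x)-F_b(y)+\langle\gamma,y-c\rangle+\frac{\|\bar d\|^2}\tau\le\frac{B-\|d_{T+1}\|^2}{2t}-\frac1T\sum_k\langle z_k,d_k\rangle.$$
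Add $\langle d_{T+1}/t+\xi,\bar d\rangle$ to both sides. The left side becomes $F_{b+\gamma}(\bar x)-F_{b+\gamma}(y)$, and the right side does not depend on $y$. Maximizing over $y$ and using $2\langle d_{T+1},\bar d\rangle-\|d_{T+1}\|^2\le\|\bar d\|^2$, we obtain
$$e(\bar x,b+\gamma)\le\frac{B+\|\bar d\|^2}{2t}+\langle\xi,\bar d\rangle-\frac1T\sum_k\langle z_k,d_k\rangle.$$
The last sum has mean zero, and the other terms have mean $O(\eta^3)$. By Lemma 2(b),
$$\mathbb E\|\bar x-A(b+\gamma)\|^2\lesssim\eta^3+\omega\eta^{-15}\lesssim\eta^3.\tag{3}$$

*Newton step.* This run minimizes $F_g$ with $g=b+K\zeta$, and $[g]_4\lesssim\eta^{-18}$. A minimizer of $F_g$ has norm at most $2\|g\|$. Lemma 3(b) therefore gives
$$[e(u,g)]_2\lesssim\eta^{-36}/K+K/\eta\lesssim\eta^{-23}.$$
By Lemma 2(a), $[u]_4\lesssim\eta^{-18}$. By Lemma 2(b), $\mathbb E\|u-Ag\|^2\lesssim\eta^{-23}+\omega\eta^{-54}\lesssim\eta^{-23}$. Hence
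$$\mathbb E\Big\|\frac{u-c}K-A\zeta\Big\|^2=\frac{\mathbb E\|u-Ag+Ab-c\|^2}{K^2}\lesssim\eta^3.\tag{4}$$

Now let $y$ minimize $F_{b-\xi}$. Lemma 2(a,b) gives
$$\mathbb E\|y-A(b-\xi)\|^2\lesssim\omega\eta^{-3}.\tag{5}$$
Since $\gamma-\zeta=-\xi$ and $y\in\mathcal C$, the bounds (3)–(5) imply $\mathbb E\|\hat x-y\|^2\lesssim\eta^3$.

*Cool-down.* The point $y$ is determined by the earlier runs. By Lemma 3(a), the final risk is at most
$$\mathbb Ee(y,b)+O(\eta^3/\eta^2)+\eta^2/\eta.$$
The definition of $y$ gives $e(y,b)=\Psi(b)-\Psi(b-\xi)-\langle\xi,y\rangle$. Replace $\Psi$ by $q$, and $y$ by $A(b-\xi)$. By Definition 2 and (5), the expectation changes by $O(\sqrt{\omega\eta^{-3}})=O(\eta)$. What remains is
$$q(b)-q(b-\xi)-\langle\xi,A(b-\xi)\rangle=q(\xi),$$
whose mean is $\sigma^2\operatorname{tr}A/(2(1-3\eta))=\frac12\sigma^2\operatorname{tr}A+O(\eta)$. ∎

**Remark 1.** The algorithm does not know $A$. The flattest direction enters through $\Lambda$, which affects only the tuning and the lower-order term. We have not optimized the powers of $\eta$, and they are not meant as practical settings.

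### 3.3 A Matching Lower Bound

An algorithm that ignores the data can be perfect on one dataset, so a lower bound must concern a neighborhood. Let $\mathcal N_k(D)$ consist of the datasets obtained from $D$ by filling at most $k$ empty records with admissible linear losses. Such losses occur in absolute and Huber regression, as records with large targets.

The next lemma is a fingerprinting argument with a Beta prior, as in Steinke and Ullman [2017]. We arrange it so that no constant factor is lost.

**Lemma 4.** *Let $u_j,v_j\in\mathbb R^p$, $j\le J$, satisfy $a_j:=\langle u_j,v_j\rangle\ge0$ and $\langle u_j,v_{j'}\rangle=0$ for $j\ne j'$. Let $m\ge1$. Draw independent $\pi_j\sim\mathrm{Beta}(m,m)$, and then independent signs $\epsilon_{ij}$, $i\le k$, with $\Pr(\epsilon_{ij}=1)=\pi_j$.*

*Let record $i\le k$ be $-\langle\sum_j\epsilon_{ij}v_j,\cdot\rangle$, and let the other records be independent of the signs. Put $b=b_0+\frac1n\sum_{i,j}\epsilon_{ij}v_j$, where $b_0$ is a bounded function of the other records. For any bounded $\rho$-zCDP estimator $\hat b$, the error $r^2=\mathbb E\sum_j\langle u_j,\hat b-b\rangle^2$ satisfies*
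$$\Big(1-\frac1{2m}\Big)\sum_ja_j\le nr\Big(\sqrt{2\rho}+\frac{2m\sqrt J}k\Big)+\sqrt{2\rho}\,\|a\|.$$

*Proof.* Let $N_j=\sum_i\epsilon_{ij}$. Given the other rows of signs, the signs in row $i$ are independent, with means $m_{ij}=(N_j-\epsilon_{ij})/(k-1+2m)$. Let $b^{(i)}$ be $b$ without the contribution of row $i$. Define
$$T_{ij}=\langle u_j,\hat b-b^{(i)}\rangle=\langle u_j,\hat b-b\rangle+\frac{\epsilon_{ij}a_j}n,\qquad Z_i=\sum_j(\epsilon_{ij}-m_{ij})T_{ij}.$$

Suppose the estimator is instead run with record $i$ emptied. Then $T_i$ is independent of row $i$ given the other records and signs. Hoeffding's lemma gives $\mathbb E\exp(\lambda Z_i-\lambda^2\|T_i\|^2/2)\le1$. The true joint law has KL divergence at most $\rho$ from this one. By Donsker–Varadhan, under the true law, $\lambda\mathbb EZ_i\le\rho+\lambda^2[T_i]_2^2/2$. Optimizing over $\lambda>0$,
$$\mathbb EZ_i\le\sqrt{2\rho}\,[T_i]_2\le\sqrt{2\rho}\,(r+\|a\|/n).$$

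For the opposite bound, note that
$$\Big|\sum_i(\epsilon_{ij}-m_{ij})\Big|=\frac{2m|N_j|}{k-1+2m}\le2m,$$
$$\mathbb E\,\epsilon_{ij}(\epsilon_{ij}-m_{ij})=1-\mathbb Em_{ij}^2\ge1-\mathbb E(2\pi_j-1)^2=1-\frac1{2m+1}.$$
By Cauchy–Schwarz,
$$\sum_i\mathbb EZ_i\ge\frac kn\Big(1-\frac1{2m}\Big)\sum_ja_j-2m\sqrt J\,r.$$
Combining the two bounds proves the lemma. ∎

**Theorem 2.** *Let $\eta\le1/6$, $\rho\le\eta p$ and $k=\lfloor\eta^{-1}\sqrt{p/(2\rho)}\rfloor$. Suppose $D$ has at least $k$ empty records, and its objective has inverse curvature $A$ with constants $(\Lambda,\omega)$ at scale $s$, where $\omega\le\eta^4$. Then every $\rho$-zCDP algorithm, even one designed for $D$, has risk at least*
$$\frac{\sigma^2}2\operatorname{tr}A-O(\sqrt\eta\,\Lambda s^2)$$
*on some dataset in $\mathcal N_k(D)$.*

*Proof.* We may assume $S=\operatorname{tr}A>0$. Let $A$ have eigenvalues $\alpha_j$ and orthonormal eigenvectors $e_j$. Fill $k$ empty records as in Lemma 4, with
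$$J=p,\qquad u_j=\sqrt{\alpha_j/S}\,e_j,\qquad v_j=Lu_j,\qquad m=\eta^{-1/2},\qquad b_0=0.$$
Each new record is $L$-Lipschitz. The objective becomes $F_b$, with $\|b\|\le kL/n\le s/\eta$.

On the ball of radius $s/\eta$ we have $|\Psi-q|\le2\eta\Lambda s^2$. Apply the map of Lemma 2(c) to the algorithm's output. This gives a $\rho$-zCDP estimator $\hat b$, and the average risk is at least
$$\mathbb Eq(\hat b-b)-4\eta\Lambda s^2=Sr^2/2-4\eta\Lambda s^2.$$

Here $\sum_ja_j=L$ and $\|a\|\le L\sqrt{\Lambda/S}$. Also $k\sqrt{2\rho}\ge\sqrt p/(2\eta)$ and $L/n\le s\sqrt{2\eta}$. Multiplying the conclusion of Lemma 4 by $\sqrt S/(n\sqrt{2\rho})$ gives
$$(1-\sqrt\eta/2)\,\sigma\sqrt S\le(1+4\sqrt\eta)\,r\sqrt S+s\sqrt{2\eta\Lambda}.$$
Since $\sigma\sqrt S\le s\sqrt\Lambda$, it follows that $Sr^2\ge\sigma^2S-O(\sqrt\eta\,\Lambda s^2)$. ∎

**Remark 2.** Every objective in $\mathcal N_k(D)$ is a tilt with $\|b\|\le s/\eta$, so Theorems 1 and 2 concern the same neighborhood. The condition $\rho\ll p$ covers a constant budget in high dimension. It also covers fixed dimension when Gaussian noise is calibrated to $(\epsilon,\delta)$-DP with $\epsilon$ fixed and $\delta\to0$, since then $\rho\to0$.

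### 3.4 Almost Every Problem, in Every Norm

We now drop all assumptions on curvature. We also replace the Euclidean Lipschitz condition by an arbitrary one. Fix a symmetric convex body $\mathcal K\subset\mathbb R^p$, and call a convex loss admissible if its chosen subgradients lie in $\mathcal K$. Define
$$\Gamma_{\mathcal K}(A)=\inf\{\operatorname{tr}(A\Sigma):\ \Sigma\succ0,\ \ v^\top\Sigma^{-1}v\le1\text{ for all }v\in\mathcal K\}.$$
This is the covering-ellipsoid quantity that governs Gaussian noise in mean estimation [Nikolov and Tang, 2024]. For the Euclidean ball of radius $L$, it equals $L^2\operatorname{tr}A$.

To keep the objective fixed as $n$ grows, take any admissible dataset with at least one empty record. Let $D_n$ be this dataset repeated until it has $n$ records. Let $\rho=\rho_n\to0$ with $n\sqrt\rho\to\infty$. The local minimax risk is
$$\mathcal R_n(\ell)=\inf_{\mathcal M\ \rho\text{-zCDP}}\ \ \sup_{D'\in\mathcal N_{\ell/\sqrt\rho}(D_n)}\ \text{risk of }\mathcal M\text{ on }D'.$$

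**Theorem 3.** *Fix any such dataset, any $\mathcal C$ and any convex $h$. For Lebesgue-almost every $b$, the problem with regularizer $h-\langle b,\cdot\rangle$ satisfies*
$$\lim_{\ell\to\infty}\liminf_{n\to\infty}\ 4\rho n^2\,\mathcal R_n(\ell)=\lim_{\ell\to\infty}\limsup_{n\to\infty}\ 4\rho n^2\,\mathcal R_n(\ell)=\Gamma_{\mathcal K}(A)<\infty,$$
*where $A$ is given by Lemma 1. Algorithm 2, run in suitable linear coordinates, comes arbitrarily close to this constant.*

*Proof.* Fix a point $b$ at which $V$ has a second-order expansion, as in Lemma 1, and absorb this tilt into $F$.

*Upper bound.* Take a feasible $\Sigma$ and use the coordinates $x'=\Sigma^{1/2}x$. The losses become $1$-Lipschitz. The second-order expansion persists, with matrix $\Sigma^{1/2}A\Sigma^{1/2}$. Fix $\ell$ and any sufficiently small $\eta$. For large $n$ we have $\omega(s)\le\eta^{31}$, and all tilts in the neighborhood have norm at most $s/\eta$. Theorem 1 gives
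$$\limsup_n\,4\rho n^2\mathcal R_n(\ell)\le\operatorname{tr}(A\Sigma)+O(\eta\Lambda p).$$
Let $\eta\to0$ and then optimize over $\Sigma$.

*Lower bound.* Fix $\theta\in(0,1)$. Choose $v^1,\dots,v^N\in\mathcal K$ whose symmetric convex hull contains $\theta\mathcal K$. For each $v^l$ independently, fill $k=\lfloor\ell/(N\sqrt\rho)\rfloor$ empty records as in Lemma 4, with $J=1$ and $m=\sqrt\ell$.

The resulting random tilt $b'$ lies in a ball whose radius is a fixed multiple of $1/(n\sqrt\rho)$. On this ball, $|\Psi-q|=o(1/(\rho n^2))$. Let $\hat b$ be the estimator from Lemma 2(c), and put
$$\Omega=2\rho n^2\,\mathbb E(\hat b-b')(\hat b-b')^\top.$$
Then $4\rho n^2$ times the average risk is at least $\operatorname{tr}(A\Omega)-o(1)$, uniformly over algorithms.

For large $n$ we have $k\sqrt{2\rho}\ge\ell/N$. Apply Lemma 4 to group $l$, with an arbitrary vector $\pm u$. This gives
$$\Big(1-\frac1{2\sqrt\ell}-\sqrt{2\rho}\Big)|\langle u,v^l\rangle|\le\Big(1+\frac{2N}{\sqrt\ell}\Big)\sqrt{u^\top\Omega u}.$$
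So for large $\ell$ and then large $n$, we have $\theta^2|\langle u,v\rangle|\le\sqrt{u^\top\Omega u}$ for all $u$ and all $v\in\mathcal K$. This means that $\theta^{-4}\Omega+\varepsilon I$ is feasible for every $\varepsilon>0$. Hence $\operatorname{tr}(A\Omega)\ge\theta^4\Gamma_{\mathcal K}(A)$. Let $\theta\to1$. ∎

**Remark 3.** Theorem 3 covers hinge and absolute losses, arbitrary convex constraints, and objectives with a dense set of kinks. For a fixed objective, a rate slower than $1/(\rho n^2)$ can be forced only at a null set of tilts. This makes precise the suggestion of Yu et al. that the worst case is atypical.

### 3.5 Worst-Case Constants

A smooth, strongly convex objective need not be nearly quadratic at scale $s$. Its worst-case risk can still be found exactly. Here we call a loss $\beta$-smooth if its gradient is $\beta$-Lipschitz. The algorithm reuses one noisy gradient as an anchor, as in variance reduction [Johnson and Zhang, 2013]. It relies on the small sensitivity of gradient differences, as in Arora et al. [2023].

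**Theorem 4.** *Let $h=\frac\mu2\|\cdot\|^2$, and let $\mathcal C$ contain the ball of radius $L/\mu$ around the origin. Consider all datasets of convex, $L$-Lipschitz, $\beta$-smooth losses. Along any sequence of parameters with $\rho/p\to0$ and $(1+\beta/\mu)\sqrt p/(n\sqrt\rho)\to0$, the minimax risk of $\rho$-zCDP algorithms is*
$$(1+o(1))\,\frac{pL^2}{4\mu\rho n^2},$$
*and gradient perturbation attains it.*

*Proof.* The assumptions give $s/L\to0$ and $\kappa:=\beta s/(\mu L)\to0$. Fix $\eta\in(0,1/6]$.

For the lower bound, take the dataset whose records are all empty. By Example 1 it has $A=I/\mu$ and $\omega=s/(2L)$. Theorem 2 eventually applies, and gives risk at least $(1-O(\sqrt\eta))s^2/(2\mu)$.

For the upper bound, use standard units with $\Lambda=1/\mu$, so that $F$ is $1$-strongly convex. We may assume $0<\kappa\le\eta^6$. The algorithm has three steps.

1. Run the warm start of Algorithm 2. The proof of (2) used only $\Psi(g)\le\|g\|^2/2$, which strong convexity implies. So $[F(c)]_2\lesssim1/\eta$.
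2. Release $\zeta=\nabla F(c)+\xi$, where $\xi\sim\mathcal N(0,\frac{\sigma^2}{1-2\eta}I)$.
3. Let $\mathcal C'$ be the part of $\mathcal C$ within distance $r=\eta^{-3/2}$ of $c$. Run Algorithm 1 on $\mathcal C'$, from $c$ and with budget fraction $\eta$, for the objective $\tilde F=F+\langle\zeta-\nabla F(c),\cdot\rangle=F+\langle\xi,\cdot\rangle$.

Given $(c,\zeta)$, record $i$ enters $\tilde F$ as $f_i-\langle\nabla f_i(c),\cdot\rangle$. By smoothness, its Lipschitz constant on $\mathcal C'$ is at most $\kappa r$ times the original bound. Step 3 may therefore use the noise scale $s'=\kappa r$, and the whole algorithm is $\rho$-zCDP.

Let $y$ and $y_0$ minimize $\tilde F$ and $F$ on $\mathcal C'$, and put $\tilde e=\tilde F(\bar x)-\tilde F(y)$. With $t=r\sqrt\eta/s'$, Lemma 3(a) gives $\mathbb E\tilde e\lesssim rs'/\sqrt\eta\le\eta^2$. Strong convexity yields
$$F(\bar x)-F(y)\le\tilde e+\|\xi\|\sqrt{2\tilde e},$$
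$$F(y)-F(y_0)\le\langle\xi,y_0-y\rangle-\tfrac12\|y_0-y\|^2\le\tfrac12\|\xi\|^2 .$$
If $\|c\|\le r$, then $F(y_0)=0$. Otherwise $F(c)>r^2/2$, and so $F(y_0)\le F(c)\le2F(c)^2/r^2$. Thus $\mathbb EF(y_0)\lesssim\eta$.

Adding the three bounds gives risk at most $\frac12+O(\eta)$ in standard units, which is $(1+O(\eta))s^2/(2\mu)$. Let $\eta\to0$. ∎

Without curvature or a generic tilt, we do not know the exact worst-case constant. We can confine it to a short interval.

**Theorem 5.** *Let $h=0$, let $\mathcal C$ be the unit ball, and allow all convex $L$-Lipschitz losses. If $p\to\infty$, $\rho/p\to0$ and $s\le L$, then the minimax risk lies between $(e^{-1/2}-o(1))s$ and $s$. A single run of DP-GD comes arbitrarily close to the upper bound.*

*Proof.* Run Algorithm 1 from the origin with $w=1$ and $t=1/s$. Since $\mathbb EB\le t^2(s^2+L^2/T)$, inequality (1) bounds the risk by $s+L^2/(2sT)$. Let $T\to\infty$.

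For the lower bound, draw $\theta$ uniformly from the ball. Let $k=\lfloor\sqrt{p/(2\rho)}\rfloor$ records equal $L\|\cdot-\theta\|$, and leave the others empty. The average risk is then $(1-o(1))s\,\mathbb E\|x-\theta\|$. The KL divergence from the output on the all-empty dataset is at most $k^2\rho\le p/2$.

For each fixed $x$, extending the integral to $\mathbb R^p$ gives $\mathbb E_\theta e^{-\lambda\|x-\theta\|}\le p!/\lambda^p$. By Donsker–Varadhan,
$$\lambda\,\mathbb E\|x-\theta\|\ge p\log\lambda-\log p!-p/2.$$
Take $\lambda=p\sqrt e$ and apply Stirling's formula. ∎

### 3.6 Discussion

Exact constants let us compare the perturbation methods. Consider a quadratic objective with an interior minimizer and Hessian $H$, as $\sigma\to0$. Let $\mu$ and $\bar\lambda$ be the least and the mean eigenvalue of $H$.

*Which average matters.* We have $\mu\le\nu\le\min\{\bar\lambda,p\mu\}$. So an average does replace the minimum curvature, as Yu et al. proposed, and it can gain a factor as large as $p$. By Theorem 2, no private algorithm can replace it by the arithmetic mean $\bar\lambda$.

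*Output perturbation* with the standard noise $\mathcal N(0,\sigma^2I/\mu^2)$ has risk $\sigma^2\operatorname{tr}H/(2\mu^2)$. This exceeds the optimum by the factor $\bar\lambda\nu/\mu^2\ge\bar\lambda/\mu$. On the four regression datasets tabulated by Yu et al., $\bar\lambda/\mu$ ranges from about $60$ to about $26{,}000$.

*Sampling* from the density proportional to $e^{-\mu F/\sigma^2}$, the calibration of Gopi et al. [2022], has risk $p\sigma^2/(2\mu)$. This exceeds the optimum by the factor $\nu/\mu$.

*Objective perturbation* with the noise of one gradient would release the point $y$ in the proof of Theorem 1. That point has the optimal risk, but releasing it is not private in general. In one dimension with a ridge regularizer, a single record $L|x-\theta|$ puts an atom at $\theta$, which disappears when the record is emptied. Gradient perturbation reaches the accuracy of $y$ while remaining private for all Lipschitz losses.

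## 4 Conclusion

For almost every convex problem, the cost of concentrated differential privacy is determined exactly by the inverse curvature at the minimizer, and gradient perturbation attains it. The same constants hold under $\sqrt{2\rho}$-Gaussian differential privacy, which our algorithms satisfy and which implies $\rho$-zCDP. We leave open the exact constant in Theorem 5, and the exact constants under $(\epsilon,\delta)$-DP or replace-one neighbors.
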